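# The optimal leading constant in $L_2$ oracle inequalities for the high dimensional logistic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a bounded log-odds function $f_0$ in fixed design logistic regression, and compare the empirical $L_2$ error with that of the best sparse combination from a dictionary. Known oracle inequalities for this loss have a leading constant larger than one. We compute the smallest constant achieved by the Lasso and Group Lasso, and the strictly smaller constant $A_*>1$ which is optimal among all estimators. We also find the minimax remainder for every leading constant in $[0,2A_*]$. At $A_*$ itself, for $p\ge n$, it is of order $(s\log(ep/s)/n)^{2/3}$.

## Introduction

In studies with a binary outcome, effects are usually reported on the log-odds scale, and the fitted model is rarely exact. Let $z_1,\dots,z_n$ be distinct deterministic points, and let $Y_1,\dots,Y_n\in\{0,1\}$ be independent with
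$$\mathbb P(Y_i=1)=\pi(f_0(z_i)),\qquad \pi(t)=\frac{e^t}{1+e^t}.$$
The unknown function $f_0$ is only assumed to satisfy
$$\max_{i\le n}|f_0(z_i)|\le c_1. \tag{B}$$
Given a dictionary $\mathbb D=\{\phi_1,\dots,\phi_p\}$, we want to do nearly as well as the best sparse combination $f_\beta=\sum_j\beta_j\phi_j$. In the empirical norm, this means an oracle inequality
$$\|\hat f-f_0\|_n^2\le \inf_\beta\big\{A\,\|f_\beta-f_0\|_n^2+\text{remainder}(\beta)\big\}. \tag{1}$$
Under misspecification the first term does not vanish as $n$ grows, so the *leading constant* $A$ decides the quality of the bound. We ask how small it can be.

**Previously known results.** In Gaussian regression, (1) holds for the Lasso with $A=1+\eta$ under a restricted eigenvalue assumption [5], and even with $A=1$ [8]. For the Group Lasso see [12].

Most results for the logistic model concern the excess risk, that is, the Kullback–Leibler divergence [1, 4, 14]. For that loss the constant 1 is achievable [2, 13, 15]. Rigollet [13] also bounds the $L_2$ distance between the estimator and the Kullback–Leibler oracle, but this oracle need not be close to the best $L_2$ approximation.

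Kwemou [9] proved (1) for the logistic Lasso and Group Lasso restricted to functions bounded by $C_0$, by comparing the excess risk with the squared norm. For $C_0=c_1$ large, his proof gives a leading constant equivalent to $e^{3c_1}/(8c_1)$, up to a factor $1+\eta$. Even a sharp inequality for the excess risk, converted through the extreme values of $\pi'$, only gives $A=\cosh^2(c_1/2)$.

Optimal leading constants have been studied in other problems, such as density estimation in total variation [7] and off-policy evaluation [3]. Li, Han and Jun [11] study $L_1$ approximation factors in misspecified regression, and show that log-loss minimization has no finite one. We know of no earlier lower bound on $A$ in (1) for the logistic model.

This paper determines the best constant $A_L$ for the Lasso and Group Lasso, and the best constant $A_*$ over all estimators. Both are given by explicit formulas for every $c_1$. For $C_0=c_1$ they compare as follows (the last column is numerical).

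| | $c_1\to0$ | $c_1\to\infty$ | $c_1=3$ |
|---|---|---|---|
| constant from [9] | $1+\frac43c_1+\dots$ | $\sim e^{3c_1}/(8c_1)$ | $\approx 440$ |
| $A_L$ | $1+\frac1{64}c_1^4+\dots$ | $\sim e^{c_1}/16$ | $\approx1.93$ |
| $A_*$ | $1+\frac9{2048}c_1^4+\dots$ | $\sim(0.647\ldots)\,e^{c_1}/c_1^2$ | $\approx1.24$ |

Thus no estimator satisfies a sharp $L_2$ oracle inequality, an exponential dependence on $c_1$ is unavoidable, and the Lasso is never optimal. We also show that the minimax remainder goes through three regimes as $A$ crosses $A_*$.

Section 1 treats the Lasso and Group Lasso. Section 2 defines $A_*$, constructs estimators which attain it and gives the minimax remainder. Section 3 concludes. The proofs are in Section 4 and the Appendix.

**Definitions and notations.** Functions are identified with their values at the design points. We set $\langle f,h\rangle_n=\frac1n\sum_if(z_i)h(z_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$. We write
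$$I=[-c_1,c_1],\qquad \theta_i=f_0(z_i),\qquad \xi_i=Y_i-\pi(\theta_i),\qquad \epsilon_0=\min_I\pi'=\frac1{4\cosh^2(c_1/2)}.$$
The slope of $\pi$ between $u$ and $v$ is $\pi[u,v]=(\pi(v)-\pi(u))/(v-u)$, with $\pi[u,u]=\pi'(u)$.

Let $G_1,\dots,G_g$ be a partition of $\{1,\dots,p\}$. Put $\beta^l=(\beta_j)_{j\in G_l}$, $\|\beta\|_{2,1}=\sum_l\|\beta^l\|_2$ and $J(\beta)=\{l:\beta^l\ne0\}$. The vector $\beta_J$ agrees with $\beta$ on the groups in $J$ and is zero elsewhere. Groups of size one correspond to ordinary sparsity and to the Lasso.

We shall often use Hoeffding's lemma: if $Y$ is Bernoulli with mean $q$, then $\mathbb Ee^{\lambda(Y-q)}\le e^{\lambda^2/8}$ for all real $\lambda$.

## 1 Lasso and Group Lasso for logistic regression

### 1.1 Estimation procedure

Fix $C_0\ge c_1$ and let $\Gamma=\{f_\beta:\max_i|f_\beta(z_i)|\le C_0\}$. With $\hat R(f)=\frac1n\sum_i\{\log(1+e^{f(z_i)})-Y_if(z_i)\}$, the estimator of [9] is
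$$\hat\beta\in\operatorname*{argmin}_{\beta:\,f_\beta\in\Gamma}\Big\{\hat R(f_\beta)+r\sum_{l=1}^g\omega_l\|\beta^l\|_2\Big\}. \tag{2}$$
The weights are positive, with extreme values $\omega_{\min}$ and $\omega_{\max}$. Define
$$\kappa=\frac1{4\pi[c_1,C_0]},\qquad A_L=\frac{(1+\kappa)^2}{4\kappa}.$$
This is the classical Kantorovich constant associated with the condition number $\kappa$.

### 1.2 Oracle inequalities

We use the group version of the restricted eigenvalue assumption [5, 12]:
$$\mu(s,a_0):=\min_{|J|\le s}\ \min_{h\ne0:\ \|h_{J^c}\|_{2,1}\le a_0\|h_J\|_{2,1}}\frac{\|f_h\|_n}{\|h_J\|_2}>0. \tag{RE}$$

**Theorem 1.1.** *Let $x>0$, $r\ge1$ and $\omega_l\ge\max_{j\in G_l}\|\phi_j\|_n\sqrt{2|G_l|(x+\log p)/n}$. Assume (B), and (RE) with $a_0=3\omega_{\max}/\omega_{\min}$. With probability at least $1-2e^{-x}$,*
$$\|f_{\hat\beta}-f_0\|_n\le\inf_{f_\beta\in\Gamma,\ |J(\beta)|\le s}\Big\{\sqrt{A_L}\,\|f_\beta-f_0\|_n+\frac{12\kappa r\omega_{\max}\sqrt{|J(\beta)|}}{\mu(s,a_0)}\Big\}.$$

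The weights of [9] satisfy the condition of the theorem. Squaring gives (1) with $A=(1+\eta)A_L$ and a "fast" remainder, for any $\eta>0$. The next result shows that $A_L$ cannot be lowered, even when $p=1$.

**Theorem 1.2.** *Let $0\le A<A_L$. There exist $c>0$ and, for each $n$, a dictionary $\{\phi\}$ with $c\le\phi\le1/c$ and a function $f_0$ satisfying (B), such that whenever $r\omega_1\to0$,*
$$\mathbb P\Big(\|f_{\hat\beta}-f_0\|_n^2\ge A\inf_{f_\beta\in\Gamma}\|f_\beta-f_0\|_n^2+c\Big)\longrightarrow1\qquad(n\to\infty).$$

### 1.3 Non bounded functions

Theorem 1.2 and its proof include the case $C_0=\infty$, with $A_L=\infty$. Hence the unconstrained logistic Lasso has no finite leading constant depending only on $c_1$. The estimators of the next section compete with all $f_\beta$, bounded or not.

## 2 Optimal estimators for logistic regression

### 2.1 The optimal constant

A *triple* consists of points $a<t<b$ of $I$. Let $\nu_{a,t,b}$ be the unique probability on $\{a,b\}$ with $\int\pi\,d\nu_{a,t,b}=\pi(t)$, and denote its mean and variance by $m$ and $V$.

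Suppose that the $\theta_i$ are drawn independently from $\nu_{a,t,b}$. The data then have the same law as under $f_0\equiv t$. A consistent estimator must therefore return nearly $t$, with loss $V+(t-m)^2$, whereas the constant function $m$ has loss $V$. This leads us to set
$$k_*^2=\sup_{a<t<b}\frac{(t-m)^2}V,\qquad A_*=1+k_*^2.$$

**Proposition 2.1.** *We have*
$$A_*=1+\max_{-c_1\le a<t<b\le c_1}\frac{(t-a)(b-t)}{(b-a)^2}\cdot\frac{(\pi[t,b]-\pi[a,t])^2}{\pi[a,t]\,\pi[t,b]}. \tag{3}$$
*The maximum is attained at a triple with $t>m$. Moreover $1<A_*<A_L$ and $A_*\le1/(4\epsilon_0)$. Finally,*
$$A_*-1\sim\frac{9c_1^4}{2048}\quad(c_1\to0),\qquad A_*\sim\Big(\max_{\alpha>0}\frac{\alpha^2}{e^\alpha-1}\Big)\frac{e^{c_1}}{c_1^2}\quad(c_1\to\infty).$$

We fix such an *extremal triple* and call its variance $V_*$.

**Theorem 2.1.** *Let the dictionary consist of the constant function 1, and let $0\le A<A_*$. For every $n$ and every estimator $\hat f$,*
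$$\sup_{f_0:\,\mathrm{(B)}}\Big\{\mathbb E\|\hat f-f_0\|_n^2-A\inf_\beta\|f_\beta-f_0\|_n^2\Big\}\ge\frac{(A_*-A)^2V_*^2}{16c_1^2}.$$

We now show that this one-dimensional obstruction is the only one, whatever the dictionary.

### 2.2 Estimation procedure

**Candidates.** For $J\subseteq\{1,\dots,g\}$, let $S_J=\{f_\beta:J(\beta)\subseteq J\}$. Let $d_J\le n$ be its dimension and $P_J$ the orthogonal projection onto it. Put
$$\ell(J)=d_J\log\frac{5n}{d_J}+|J|\log\frac{e^2g}{|J|},$$
where a term with a zero prefactor is zero.

By the usual volume bound, the ball $\{f\in S_J:\|f\|_n\le2c_1\}$ contains a net $\mathcal N_J$ of radius $c_1d_J/n$ with at most $(5n/d_J)^{d_J}$ points. A *candidate* is a pair $(J,f)$ with $f\in\mathcal N_J$, and its weight is $e^{-\ell(J)}/2$. Since $\binom gj\le(eg/j)^j$, the weights sum to at most $\frac12\sum_{j\ge0}e^{-j}<1$.

**Tests.** A *test* is a pair of continuous functions $H:I^2\to\mathbb R$ and $D:I\to[0,\infty)$ such that

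- **(T1)** $\int H(t,\theta)\,\nu_{a,t,b}(d\theta)\le0$ for every triple;
- **(T2)** $H(t,\theta)\le D(t)|t-\theta|$ on $I^2$, and $H(t,t)<0$ whenever $D(t)>0$.

Its *stake* is
$$\lambda(t)=\sup_{\theta\in I,\,\theta<t}\frac{H(t,\theta)_+}{\pi(t)-\pi(\theta)}-\sup_{\theta\in I,\,\theta>t}\frac{H(t,\theta)_+}{\pi(\theta)-\pi(t)},\qquad\sup\emptyset=0. \tag{4}$$
Lemma 5.1 shows that $H(t,\theta)\le\lambda(t)(\pi(t)-\pi(\theta))$. This upper bound is affine in $\pi(\theta)$, so one binary observation estimates it without bias.

**Forecasts.** Suppose we are given $\tau>0$, finitely many weights $w_k>0$ with $\sum_kw_k\le1$, and tests $(H_{k,i},D_{k,i})$, $i\le n$, with stakes $\lambda_{k,i}$. Set
$$E_{k,i}(t,y)=\exp\big\{\tau\lambda_{k,i}(t)(\pi(t)-y)-\tau^2\lambda_{k,i}(t)^2/8\big\},\qquad W_{k,0}=w_k.$$
For $i=1,\dots,n$, let $t_i$ be the smallest solution in $I$ of
$$\sum_kW_{k,i-1}E_{k,i}(t,0)=\sum_kW_{k,i-1}E_{k,i}(t,1), \tag{5}$$
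and put $W_{k,i}=W_{k,i-1}E_{k,i}(t_i,Y_i)$. We write $\hat t(z_i)=t_i$. Note that $t_i$ depends only on $Y_1,\dots,Y_{i-1}$.

This rule is the defensive forecasting method of Vovk, Takemura and Shafer [17]. We use it in the form given by Vovk [16], who attributes the underlying lemma to Levin and Takemura. What is specific to our problem is the choice of the tests and stakes.

**First estimator.** Let $\gamma\in(0,1]$, $\delta\in[0,1]$ and $\tau=\gamma\epsilon_0^2$. The index $k$ runs over the candidates $(J,f)$. With $u=f(z_i)$, the tests are
$$H(t,\theta)=(t-\theta)^2-(1+\gamma)A_*(u-\theta)^2+\gamma(t-u)^2,\qquad D(t)=2|t-u|. \tag{6}$$
Each forecast is then moved slightly towards its own observation:
$$\hat f_{\gamma,\delta}(z_i)=t_i+\frac\delta{\epsilon_0}\big(Y_i-\pi(t_i)\big).$$

**Second estimator.** The first estimator need not be a combination of dictionary functions. To obtain one that is, let $\gamma\in(0,1/6]$ and $\tau=\gamma\epsilon_0^2$. The index $k$ now runs over pairs of candidates $(J,f),(J',h)$, with product weights. With $u=f(z_i)$ and $v=h(z_i)$, the tests are
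$$H(t,\theta)=2(t-\theta)v-(1-3\gamma)v^2-\frac{k_*^2}{1-3\gamma}(u-\theta)^2,\qquad D(t)=2|v|. \tag{7}$$
We then apply penalized least squares, as in [6], to the forecasts:
$$\hat J\in\operatorname*{argmin}_J\big\{\|\hat t-P_J\hat t\|_n^2+\operatorname{pen}(J)\big\},\qquad\operatorname{pen}(J)=\frac{6\ell(J)}{\gamma^2\epsilon_0^2n},\qquad\tilde f_\gamma=P_{\hat J}\hat t.$$

### 2.3 Oracle inequalities

**Theorem 2.2.** *Assume (B). For any dictionary and any $x>0$, with probability at least $1-2e^{-x}$,*
$$\|\hat f_{\gamma,\delta}-f_0\|_n^2\le\inf_{\beta\in\mathbb R^p}\Big\{(1-\delta)(1+\gamma)A_*\|f_\beta-f_0\|_n^2+\frac1{\epsilon_0^2}\Big(\delta^2+\frac{3\ell(J(\beta))+2+x}{\gamma n}\Big)\Big\}.$$

**Theorem 2.3.** *Assume (B). For any dictionary and any $x>0$, with probability at least $1-e^{-x}$,*
$$\|\tilde f_\gamma-f_0\|_n^2\le\inf_{\beta\in\mathbb R^p}\Big\{(1+6\gamma)A_*\|f_\beta-f_0\|_n^2+\frac{7\ell(J(\beta))+3+x}{\gamma^3\epsilon_0^2n}\Big\}.$$

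Every constant above $A_*$ is therefore achieved with a "fast" remainder, by a combination of dictionary functions. By Theorem 2.1, no constant below $A_*$ is achieved with a vanishing remainder. Neither upper bound needs (RE), a bound on the $\phi_j$ or a bound on $f_\beta$.

**Remark 2.1.** Both estimators use the value of $c_1$. They also enumerate the candidates, so unlike (2) they are not computationally efficient for large dictionaries.

### 2.4 Special case: $s$-sparse approximation

Suppose the groups have size one. The best remainder compatible with a leading constant $A$ is
$$\psi(A)=\sup_{\mathbb D}\ \inf_{\hat f}\ \sup_{f_0:\,\mathrm{(B)}}\Big\{\mathbb E\|\hat f-f_0\|_n^2-A\inf_{|J(\beta)|\le s}\|f_\beta-f_0\|_n^2\Big\},$$
where $\mathbb D$ ranges over all dictionaries of $p$ functions and $\hat f$ over all estimators.

**Theorem 2.4.** *Let $1\le s\le n\le p$ and $\Delta=s\log(ep/s)/n$. There is $\Delta_0>0$ such that, if $\Delta\le\Delta_0$, then*
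$$\psi\big((1+\eta)A_*\big)\asymp\begin{cases}\eta^2&\text{if }-1\le\eta\le-\Delta^{1/3},\\ \Delta^{2/3}&\text{if }|\eta|\le\Delta^{1/3},\\ \Delta/\eta&\text{if }\Delta^{1/3}\le\eta\le1.\end{cases}$$
*The number $\Delta_0$ and the constants implied by $\asymp$ depend only on $c_1$.*

**Remark 2.2.** In Gaussian regression, a factor $1+\eta$ paired with a remainder proportional to $1/\eta$ can be removed by a better argument [8]. Here it cannot. At the constant $A_*$, the optimal remainder lies strictly between the "fast" rate $\Delta$ and the "slow" rate $\Delta^{1/2}$.

## 3 Conclusion

The leading constant in $L_2$ oracle inequalities for the logistic model has two sources. The constant $A_*$ is forced by binary data, which cannot distinguish a constant log-odds from an oscillating one with the same mean probability. The increase from $A_*$ to $A_L$ is the price of using the penalized likelihood (2).

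The lower bounds of Section 2 rely on having one observation per design point, and do not cover replicated designs. We do not know whether $A_*$ can be approached in polynomial time under (RE).

## 4 Proofs of main results

### 4.1 Proof of Theorem 1.1

Let $|y|\le C_0$ and $|\theta|\le c_1$. Since $\pi'$ is even and decreases on $\mathbb R_+$,
$$\frac14\ge\pi[\theta,y]=\int_0^1\pi'((1-v)\theta+vy)\,dv\ge\int_0^1\pi'((1-v)c_1+vC_0)\,dv=\frac1{4\kappa}.$$
Put $w=4(1+\kappa)\le8\kappa$. For $\rho\in[1/(4\kappa),1/4]$,
$$|2A_L-w\rho|\le\frac{\kappa^2-1}{2\kappa}=2\sqrt{A_L(A_L-1)}.$$
Hence the quadratic form $(A_L-1)u^2-(2A_L-w\rho)ud+A_Ld^2$ is nonnegative. Equivalently,
$$u^2-A_L(u-d)^2\le w\rho\,ud.$$

Fix $f_\beta\in\Gamma$ with $J=J(\beta)$ and $|J|\le s$, and let $h=\hat\beta-\beta$. At each design point, apply the last inequality with $u=f_{\hat\beta}-f_0$, $d=f_h$ and $\rho=\pi[f_0,f_{\hat\beta}]$. Averaging gives
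$$\|f_{\hat\beta}-f_0\|_n^2-A_L\|f_\beta-f_0\|_n^2\le wT,\qquad T=\langle\pi(f_{\hat\beta})-\pi(f_0),f_h\rangle_n. \tag{8}$$

By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-x}$ we have $|\langle\xi,\phi_j\rangle_n|\le\|\phi_j\|_n\sqrt{(x+\log p)/(2n)}$ for all $j$. On this event, $\langle\xi,f_h\rangle_n\le\frac r2\sum_l\omega_l\|h^l\|_2$.

As in [8], we use the first order condition for (2), which applies because $\Gamma$ is convex. It gives
$$T\le\langle\xi,f_h\rangle_n+r\sum_l\omega_l(\|\beta^l\|_2-\|\hat\beta^l\|_2)\le\frac{3r}2\sum_{l\in J}\omega_l\|h^l\|_2-\frac r2\sum_{l\notin J}\omega_l\|h^l\|_2.$$

If $T\le0$, then (8) proves the claim. Otherwise $h$ belongs to the cone in (RE). With $B=3r\omega_{\max}\sqrt{|J|}/(2\mu(s,a_0))$, we then have
$$0<T\le B\|f_h\|_n\le B\big(\|f_{\hat\beta}-f_0\|_n+\sqrt{A_L}\,\|f_\beta-f_0\|_n\big).$$
Dividing (8) by the last bracket yields $\|f_{\hat\beta}-f_0\|_n-\sqrt{A_L}\,\|f_\beta-f_0\|_n\le8\kappa B$. $\blacksquare$

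### 4.2 Proof of Theorem 1.2

Take $0<y_2<y_1<C_0$ with $y_1\ne c_1$, and put
$$\sigma=1-c_1/y_1\ne0,\qquad\rho_1=\pi[c_1,y_1],\qquad\rho_2=\pi[y_2,(1+\sigma)y_2].$$
As $y_1\to C_0$ and then $y_2\to0$, we have $\rho_1\to1/(4\kappa)$ and $\rho_2\to1/4$. So we can fix $y_1,y_2$ such that
$$|(1+\sigma)y_2|\le c_1,\qquad\rho_1<\rho_2,\qquad A':=\frac{(\rho_1+\rho_2)^2}{4\rho_1\rho_2}>A.$$

Choose $q_1,q_2>0$ with $q_1+q_2=1$ and $q_1\rho_1y_1^2=q_2\rho_2y_2^2$. At $\lfloor q_1n\rfloor$ design points, set $\phi=y_1$ and $f_0=(1-\sigma)y_1=c_1$. At the others, set $\phi=y_2$ and $f_0=(1+\sigma)y_2$.

The convex criterion in (2) converges in probability, uniformly on compact sets, to a strictly convex function of $\beta$. The derivative of the limit at $\beta=1$ is $\sigma(q_1\rho_1y_1^2-q_2\rho_2y_2^2)=0$, and $\beta=1$ is interior to the constraint set. Thus $\hat\beta\to1$, and
$$\|f_{\hat\beta}-f_0\|_n^2\to Q:=\sigma^2(q_1y_1^2+q_2y_2^2)>0\quad\text{in probability}.$$

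Now let $\chi=(\rho_2-\rho_1)/(\rho_2+\rho_1)$, which also equals $(q_1y_1^2-q_2y_2^2)/(q_1y_1^2+q_2y_2^2)$, and let $\beta^*=1-\sigma\chi$. The number $\beta^*y_1$ lies between $y_1$ and $c_1$, so $f_{\beta^*}\in\Gamma$. Moreover
$$\|f_{\beta^*}-f_0\|_n^2\to\sigma^2\big\{q_1y_1^2(1-\chi)^2+q_2y_2^2(1+\chi)^2\big\}=Q(1-\chi^2)=Q/A'.$$
Since $Q-AQ/A'>0$, the theorem follows. $\blacksquare$

### 4.3 Proof of Theorem 2.1

Let $(a,t,b)$ be the extremal triple and $\nu=\nu_{a,t,b}$. We begin with a Bayesian bound which will be used again.

Suppose that $\theta_i\in I$ is random and equals $t$ outside an event $\Omega_i$. Let $\varpi_i$ be the conditional probability of $\Omega_i$ given the information available to the estimator. The conditional mean of $\theta_i-t$ is at most $2c_1\varpi_i$ in absolute value. Since the conditional mean minimizes the quadratic risk,
$$\mathbb E(\hat f(z_i)-\theta_i)^2\ge\mathbb E(\theta_i-t)^2-4c_1^2\,\mathbb E\varpi_i^2. \tag{9}$$

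With probability $\rho$, draw all the $\theta_i$ independently from $\nu$. Otherwise set them all equal to $t$. The data have the same law in both cases, so $\varpi_i=\rho$. The right side of (9) is then $\rho A_*V_*-4c_1^2\rho^2$.

Using the constant $m$ in the first case and $t$ in the second, we see that the mean approximation error is at most $\rho V_*$. The supremum in the theorem is therefore at least $\rho(A_*-A)V_*-4c_1^2\rho^2$. Take $\rho=(A_*-A)V_*/(8c_1^2)$, which is at most $1/2$ because $A_*V_*=\int(t-\theta)^2d\nu\le4c_1^2$. $\blacksquare$

### 4.4 Proof of Theorem 2.2

The following lemma is proved in the Appendix.

**Lemma 4.1.** *The forecasts in (5) are well defined. Under (B), with probability at least $1-e^{-x}$, for all $k$,*
$$\sum_{i=1}^nH_{k,i}(t_i,\theta_i)\le\frac\tau{4\epsilon_0^2}\sum_{i=1}^nD_{k,i}(t_i)^2+\frac{2\log(1/w_k)+x}\tau.$$

For a triple and $u\in\mathbb R$, let $Q=\int(u-\theta)^2d\nu_{a,t,b}=V+(u-m)^2$. Then
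$$(t-m)^2\le k_*^2Q,\qquad\int(t-\theta)^2d\nu_{a,t,b}\le A_*Q,\qquad(t-u)^2\le A_*Q. \tag{10}$$
The first two bounds come from the definition of $k_*$. The third follows from $|t-u|\le k_*\sqrt V+|m-u|$ and the Cauchy–Schwarz inequality. We also record that
$$A_*\le\frac1{4\epsilon_0},\qquad c_1^2\le\frac1{\epsilon_0}\le\frac1{4\epsilon_0^2},\qquad d_J\le\min\{n,\ell(J)\}. \tag{11}$$

**The pair (6) is a test.** Condition (T1) follows from (10). Since $(1+\gamma)A_*>1\ge\gamma$,
$$H(t,\theta)\le(t-\theta)^2-(u-\theta)^2+(t-u)^2=2(t-\theta)(t-u),$$
and $H(t,t)<0$ for $t\ne u$. This is (T2).

**The forecasts.** With $\tau=\gamma\epsilon_0^2$ we have $\tau D(t)^2/(4\epsilon_0^2)=\gamma(t-u)^2$, which cancels the last term of $H$. By Lemma 4.1, with probability at least $1-e^{-x}$, every candidate $(J,f)$ satisfies
$$\|\hat t-f_0\|_n^2\le(1+\gamma)A_*\|f-f_0\|_n^2+\frac{2\ell(J)+2+x}{\gamma\epsilon_0^2n}.$$

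Given $\beta$, let $J=J(\beta)$. Since $\|P_Jf_0\|_n\le c_1$, some $f\in\mathcal N_J$ lies within $c_1d_J/n$ of $P_Jf_0$. Pythagoras' theorem gives $\|f-f_0\|_n^2\le\|f_\beta-f_0\|_n^2+c_1^2d_J/n$. By (11),
$$\|\hat t-f_0\|_n^2\le(1+\gamma)A_*\|f_\beta-f_0\|_n^2+\frac{3\ell(J)+2+x}{\gamma\epsilon_0^2n}. \tag{12}$$

**The correction.** Put $v_i=t_i-\theta_i$. We have $v_i(\pi(t_i)-\pi(\theta_i))\ge\epsilon_0v_i^2$ and $|Y_i-\pi(t_i)|\le1$. Therefore
$$(\hat f_{\gamma,\delta}(z_i)-\theta_i)^2\le(1-2\delta)v_i^2+\frac{2\delta}{\epsilon_0}v_i\xi_i+\frac{\delta^2}{\epsilon_0^2}.$$
Because $v_i$ depends only on $Y_1,\dots,Y_{i-1}$, Hoeffding's lemma gives $\mathbb E\exp(4\epsilon_0\sum_iv_i\xi_i-2\epsilon_0^2\sum_iv_i^2)\le1$. So $\sum_iv_i\xi_i\le\frac{\epsilon_0}2\sum_iv_i^2+\frac x{4\epsilon_0}$ with probability at least $1-e^{-x}$. On that event,
$$\|\hat f_{\gamma,\delta}-f_0\|_n^2\le(1-\delta)\|\hat t-f_0\|_n^2+\frac{\delta^2}{\epsilon_0^2}+\frac{\delta x}{2\epsilon_0^2n}.$$
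Combine this with (12), and use $(1-\delta)/\gamma+\delta/2\le1/\gamma$. $\blacksquare$

### 4.5 Proof of Theorem 2.3

The pair (7) clearly satisfies (T2). Condition (T1) follows from (10) and the inequality $2(t-m)v\le(1-3\gamma)v^2+(t-m)^2/(1-3\gamma)$. We work on the event of Lemma 4.1.

Fix $\beta$, and put
$$J=J(\beta),\qquad f=P_Jf_0,\qquad J'=J\cup\hat J,\qquad h=\tilde f_\gamma-f,\qquad Z=2\langle\tilde f_\gamma-\hat t,h\rangle_n.$$
Then $h\in S_{J'}$, $\|h\|_n\le2c_1$, and
$$\|\tilde f_\gamma-f_0\|_n^2-\|f-f_0\|_n^2=Z+2\langle\hat t-f_0,h\rangle_n-\|h\|_n^2. \tag{13}$$

**Consequences of the selection rule.** We have $\max(d_J,d_{\hat J})\le d_{J'}\le d_J+d_{\hat J}$, and the same holds for cardinalities. Hence $\ell(J')\le\ell(J)+\ell(\hat J)$. Comparing $\hat J$ with $J'$ in the criterion gives
$$\|P_{J'}\hat t-\tilde f_\gamma\|_n^2=\|\hat t-\tilde f_\gamma\|_n^2-\|\hat t-P_{J'}\hat t\|_n^2\le\operatorname{pen}(J).$$
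Since $h\in S_{J'}$, we may replace $\hat t$ by $P_{J'}\hat t$ in $Z$. Thus
$$|Z|\le2\sqrt{\operatorname{pen}(J)}\,\|h\|_n\le\gamma\|h\|_n^2+\operatorname{pen}(J)/\gamma. \tag{14}$$
Next compare $\hat J$ with $J$, and use $\|\hat t-P_J\hat t\|_n\le\|\hat t-f\|_n$. With the first bound in (14), this gives
$$\operatorname{pen}(\hat J)\le\operatorname{pen}(J)+\|h\|_n^2-Z\le2\operatorname{pen}(J)+2\|h\|_n^2. \tag{15}$$

**Use of the tests.** Let $f'\in\mathcal N_J$ and $h'\in\mathcal N_{J'}$ be the net points nearest to $f$ and $h$. Lemma 4.1 gives
$$2\langle\hat t-f_0,h'\rangle_n\le(1-2\gamma)\|h'\|_n^2+\frac{k_*^2}{1-3\gamma}\|f'-f_0\|_n^2+\frac{2\ell(J)+2\ell(J')+3+x}{\gamma\epsilon_0^2n}.$$
Replacing $h'$ by $h$ changes each of $2\langle\hat t-f_0,h'\rangle_n$ and $\|h'\|_n^2$ by at most $4c_1^2d_{J'}/n$. Also $\|f'-f_0\|_n^2\le\|f-f_0\|_n^2+c_1^2d_J/n$. By (11) and $\gamma\le1/6$, these replacements cost at most $(\ell(J)+\ell(J'))/(\gamma\epsilon_0^2n)$ in total.

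Furthermore, by (15),
$$\frac{3\ell(J)+3\ell(J')}{\gamma\epsilon_0^2n}\le\gamma\operatorname{pen}(J)+\frac\gamma2\operatorname{pen}(\hat J)\le2\gamma\operatorname{pen}(J)+\gamma\|h\|_n^2.$$
We obtain
$$2\langle\hat t-f_0,h\rangle_n\le(1-\gamma)\|h\|_n^2+\frac{k_*^2}{1-3\gamma}\|f-f_0\|_n^2+2\gamma\operatorname{pen}(J)+\frac{3+x}{\gamma\epsilon_0^2n}.$$

Insert this bound and (14) in (13). The terms in $\|h\|_n^2$ cancel. We conclude with $\|f-f_0\|_n\le\|f_\beta-f_0\|_n$, $1/(1-3\gamma)\le1+6\gamma$ and $6(1+2\gamma^2)\le7$. $\blacksquare$

### 4.6 Proof of Theorem 2.4

Put $\zeta=\Delta^{1/3}$ and $A=(1+\eta)A_*$, and assume $\Delta\le1/12$. All constants below depend only on $c_1$.

**Upper bound.** For $|J|\le s\le n\le p$ we have $\ell(J)\le4n\Delta$. The estimator $\hat f_{\gamma,\delta}$ does not depend on $x$, so we may integrate Theorem 2.2 over $x$. This gives
$$\psi\big((1-\delta)(1+\gamma)A_*\big)\le C(\delta^2+\Delta/\gamma).$$
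If $\eta\ge\zeta$, take $\gamma=\eta$ and $\delta=0$. If $\eta<\zeta$, take $\gamma=\zeta$ and $\delta=(\zeta-\eta)/(1+\zeta)$. These choices give the three upper bounds.

**A random dictionary.** Let $N=\lfloor n/s\rfloor$ and $M=\lfloor p/s\rfloor$. Then
$$M\ge N\ge\frac1{2\Delta}\ge6,\qquad sN\ge\frac n2,\qquad N\Delta\le\log\frac{ep}s\le2\log M. \tag{16}$$
Let $(a,t,b)$ be the extremal triple, and let $q$ be the mass of $\nu_{a,t,b}$ at $b$. Let $\nu_h$ be the law on $\{a,b\}$ with mass $q-h$ at $b$, and let $m_h$ and $V_h$ be its mean and variance. Fix $h\in[0,q]$ and $\rho\in(0,1)$ such that
$$\rho h^2\le\epsilon_0\Delta/4. \tag{17}$$

Form $s$ disjoint blocks of $N$ design points. In each block, independently, proceed as follows.

1. Draw $M$ independent subsets $U_1,\dots,U_M$. Each contains every point of the block independently with probability $\rho$.
2. For each $j$, add to the dictionary the function equal to $m_h$ on $U_j$, to $t$ on the rest of the block, and to $0$ outside the block.
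3. Draw a hidden index $\iota$ uniformly in $\{1,\dots,M\}$. Draw the $\theta_i$ independently from $\nu_h$ on $U_\iota$, and set $\theta_i=t$ on the rest of the block.

Outside the blocks set $\theta_i=0$, and complete the dictionary with zero functions. We let the estimator see all the sets $U_j$.

The sum of the $s$ functions selected by the hidden indices is $s$-sparse. Its mean squared error is $\rho V_h$ at each point of a block, and zero elsewhere. Let $\varpi_i$ be the posterior probability that $i\in U_\iota$. By (9), a point $i$ of a block contributes to the Bayes value of $n\{\|\hat f-f_0\|_n^2-A\inf_{|J(\beta)|\le s}\|f_\beta-f_0\|_n^2\}$ at least
$$\rho F_\eta(h)-4c_1^2\,\mathbb E\varpi_i^2,\qquad\text{where } F_\eta(h)=(t-m_h)^2-k_*^2V_h-\eta A_*V_h. \tag{18}$$
The other points contribute a nonnegative amount.

**The hidden set cannot be located.** We show that
$$\mathbb E\varpi_i^2\le\frac{2\rho^2}{\epsilon_0^2}+\frac{18\rho}{\epsilon_0\sqrt M}. \tag{19}$$
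The argument is a second moment computation in the spirit of soft covering [18]. By independence it suffices to consider one block.

Set $\pi_0=\pi(t)$, $\pi_1=\int\pi\,d\nu_h$ and $\bar\pi=(1-\rho)\pi_0+\rho\pi_1$. Then $|\pi_1-\pi_0|\le h$ and $\bar\pi(1-\bar\pi)\ge\epsilon_0$. Let $\Lambda_0$ and $\Lambda_1$ be the likelihood ratios of Bernoulli$(\pi_0)$ and Bernoulli$(\pi_1)$ with respect to Bernoulli$(\bar\pi)$. Both are bounded by $1/\epsilon_0$.

Let $\mathbb Q$ be the law under which the sets are drawn as above and the $Y_i$ are i.i.d. Bernoulli$(\bar\pi)$, independent of the sets. Put
$$L_j=\prod_i\Lambda_{\mathbf 1\{i\in U_j\}}(Y_i),\qquad\bar L=\frac1M\sum_jL_j,\qquad Z_i=\frac1M\sum_jL_j\mathbf 1\{i\in U_j\}.$$
The true law of the sets and the data has density $\bar L$ with respect to $\mathbb Q$, and $\varpi_i=Z_i/\bar L\le1$. Hence
$$\mathbb E\varpi_i^2=\mathbb E_{\mathbb Q}[Z_i^2/\bar L]\le2\,\mathbb E_{\mathbb Q}Z_i^2+\mathbb E_{\mathbb Q}\big[Z_i\mathbf 1\{\bar L<1/2\}\big]. \tag{20}$$

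Under $\mathbb Q$ and given $Y$, the pairs $(U_j,L_j)$ are i.i.d., with
$$\mathbb E_{\mathbb Q}[L_1\mid Y]=1,\qquad\mathbb E_{\mathbb Q}[L_1\mathbf 1\{i\in U_1\}\mid Y]=\rho\Lambda_1(Y_i)\le\rho/\epsilon_0.$$
By (16) and (17),
$$\mathbb E_{\mathbb Q}L_1^2=\Big(1+\frac{\rho(1-\rho)(\pi_1-\pi_0)^2}{\bar\pi(1-\bar\pi)}\Big)^N\le e^{N\rho h^2/\epsilon_0}\le\sqrt M.$$
Treating the factor with index $i$ separately gives $\mathbb E_{\mathbb Q}[L_1^2\mathbf 1\{i\in U_1\}]\le\rho\sqrt M/\epsilon_0$. Adding the squared conditional mean and the conditional variance of $Z_i$, we get
$$\mathbb E_{\mathbb Q}Z_i^2\le\frac{\rho^2}{\epsilon_0^2}+\frac\rho{\epsilon_0\sqrt M}.$$

By symmetry and conditional independence, the last term of (20) is at most
$$\mathbb E_{\mathbb Q}\Big[L_1\mathbf 1\{i\in U_1\}\mathbf 1\Big\{\sum_{j\ge2}L_j<\frac M2\Big\}\Big]\le\frac\rho{\epsilon_0}\,\mathbb Q\Big(\sum_{j\ge2}L_j<\frac M2\Big)\le\frac{16\rho}{\epsilon_0\sqrt M}.$$
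The final step is Chebyshev's inequality: the sum has mean $M-1\ge3M/4$ and variance at most $M^{3/2}$. This proves (19).

The supremum over dictionaries dominates their average. So (16), (18) and (19) give a constant $C_1$ such that, under (17),
$$F_\eta(h)\ge C_1\max(\rho,\sqrt\Delta)\quad\Longrightarrow\quad\psi(A)\ge\rho F_\eta(h)/4. \tag{21}$$

**Choice of $h$ and $\rho$.** The function $F_0$ is a convex quadratic, and $F_0(0)=0$ by extremality. At $h_0=-(t-m_0)/(b-a)<0$ we have $m_{h_0}=t$, so $F_0(h_0)=-k_*^2V_{h_0}<0$. By convexity there is $c_F>0$ with $F_0(h)\ge c_Fh$ for $h\ge0$.

Note also that $\sqrt\Delta\le\Delta_0^{1/6}|\eta|$ when $|\eta|\ge\zeta$. In the three cases below, $c$ and $\Delta_0$ are small enough constants.

*Case $\eta\le-\zeta$.* Take $h=0$ and $\rho=c|\eta|$. Then $F_\eta(0)=|\eta|A_*V_*$, and (21) gives $\psi(A)\gtrsim\eta^2$.

*Case $\eta\ge\zeta$.* Take $h=\min(q,C_2\eta)$ with $C_2=2A_*c_1^2/c_F$. If $h<q$, then $V_h\le c_1^2$ gives $F_\eta(h)\ge A_*c_1^2\eta$. If $h=q$, then $V_h=0$ and $F_\eta(h)=(t-a)^2\ge(t-a)^2\eta$. Take $\rho=c\Delta/\eta^2\le c\eta$. Then $\rho h^2\le cC_2^2\Delta$, so (17) holds, and (21) gives $\psi(A)\gtrsim\Delta/\eta$.

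*Case $|\eta|\le\zeta$.* The function $\psi$ is nonincreasing, so $\psi(A)\ge\psi((1+\zeta)A_*)\gtrsim\Delta/\zeta=\Delta^{2/3}$. $\blacksquare$

## 5 Appendix

**Lemma 5.1.** *The stake $\lambda$ of a test $(H,D)$ is continuous. It satisfies $|\lambda|\le D/\epsilon_0$, $\lambda(-c_1)\le0\le\lambda(c_1)$, and*
$$H(t,\theta)\le\lambda(t)\big(\pi(t)-\pi(\theta)\big)\qquad\text{for all }t,\theta\in I. \tag{22}$$

### 5.1 Proof of Lemma 5.1

Let $K_1(t,\theta)$ equal $H(t,\theta)_+/|\pi(t)-\pi(\theta)|$ when $\theta<t$, and $0$ otherwise. Define $K_2$ in the same way for $\theta>t$. By (T2), $0\le K_j\le D(t)/\epsilon_0$.

Both functions are continuous off the diagonal. At a point $(t,t)$ with $D(t)=0$, continuity follows from the bound just given. If $D(t)>0$, then $H<0$ near $(t,t)$, so both functions vanish there. Thus the functions $\lambda_j(t)=\max_\theta K_j(t,\theta)$ are continuous, and $\lambda=\lambda_1-\lambda_2$. The bound on $|\lambda|$ follows, and so do the signs at the endpoints, since $\lambda_1(-c_1)=\lambda_2(c_1)=0$.

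The masses of $\nu_{a,t,b}$ at $a$ and $b$ are proportional to $\pi(b)-\pi(t)$ and $\pi(t)-\pi(a)$. So (T1) reads
$$\frac{H(t,a)}{\pi(t)-\pi(a)}+\frac{H(t,b)}{\pi(b)-\pi(t)}\le0\qquad(a<t<b).$$

Suppose $\lambda_1(t)>0$, with the maximum attained at $a$. Then $H(t,b)\le-\lambda_1(t)(\pi(b)-\pi(t))$ for every $b>t$. Hence $\lambda_2(t)=0$, and (22) holds for $\theta>t$. It holds for $\theta<t$ by the definition of $\lambda_1$, and for $\theta=t$ by (T2).

The case $\lambda_2(t)>0$ is symmetric. If both vanish, then $H(t,\cdot)\le0$ and (22) is immediate. $\blacksquare$

### 5.2 Proof of Lemma 4.1

The difference $E_{k,i}(t,0)-E_{k,i}(t,1)$ has the sign of $\lambda_{k,i}(t)$. By Lemma 5.1 and the intermediate value theorem, the solutions of (5) form a nonempty compact set, so $t_i$ exists.

Hoeffding's lemma gives $(1-\pi(t))E_{k,i}(t,0)+\pi(t)E_{k,i}(t,1)\le1$. Hence the common value of the two sides of (5) is at most $\sum_kW_{k,i-1}$. It follows that $\sum_kW_{k,n}\le1$, whatever the data. Writing $\lambda_i=\lambda_{k,i}(t_i)$, we get for each $k$
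$$\tau\sum_i\lambda_i(\pi(t_i)-Y_i)\le\frac{\tau^2}8\sum_i\lambda_i^2+\log\frac1{w_k}.$$

Since $\lambda_i$ depends only on $Y_1,\dots,Y_{i-1}$, Hoeffding's lemma also gives $\mathbb E\exp(\tau\sum_i\lambda_i\xi_i-\tau^2\sum_i\lambda_i^2/8)\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$, for all $k$,
$$\tau\sum_i\lambda_i(Y_i-\pi(\theta_i))\le\frac{\tau^2}8\sum_i\lambda_i^2+\log\frac1{w_k}+x.$$
Add the two inequalities, then apply (22) and $|\lambda_i|\le D_{k,i}(t_i)/\epsilon_0$. $\blacksquare$

### 5.3 Proof of Proposition 2.1

Put $\alpha=t-a$, $\alpha'=b-t$, $L=\alpha+\alpha'$, $\rho_1=\pi[a,t]$, $\rho_2=\pi[t,b]$ and $R=\rho_2/\rho_1$. The mass of $\nu_{a,t,b}$ at $b$ is $\alpha\rho_1/(\alpha\rho_1+\alpha'\rho_2)$. Therefore
$$t-m=\frac{\alpha\alpha'(\rho_2-\rho_1)}{\alpha\rho_1+\alpha'\rho_2},\qquad\sqrt V=\frac{L\sqrt{\alpha\alpha'\rho_1\rho_2}}{\alpha\rho_1+\alpha'\rho_2},\qquad k:=\frac{t-m}{\sqrt V}=\frac{\sqrt{\alpha\alpha'}}L\Big(\sqrt R-\frac1{\sqrt R}\Big).$$
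This gives the expression in (3).

The function $k$ extends continuously by $0$ to the compact set $\{a\le t\le b\}\subset I^3$, because $\sqrt{\alpha\alpha'}/L\le1/2$ and $R\to1$ as $L\to0$. It changes sign under $(a,t,b)\mapsto(-b,-t,-a)$. It is not identically zero, because $\pi$ is not affine. So $k_*=\max k>0$.

For every triple, $\epsilon_0<\rho_1,\rho_2<1/4$. Thus $R<\kappa_0:=1/(4\epsilon_0)\le\kappa$, and
$$A_*<1+\frac{(\kappa_0-1)^2}{4\kappa_0}=\frac{(1+\kappa_0)^2}{4\kappa_0}\le\min(A_L,\kappa_0).$$

For the asymptotics, the identity $\pi(v)-\pi(u)=\sinh(\frac{v-u}2)/(2\cosh\frac u2\cosh\frac v2)$ gives
$$R=\frac{\alpha\sinh(\alpha'/2)}{\alpha'\sinh(\alpha/2)}\cdot\frac{\cosh(a/2)}{\cosh((a+L)/2)}.$$
For fixed $\alpha,\alpha'$ this decreases in $a$. So we may take $a=-c_1$ and maximize over $\alpha+\alpha'\le2c_1$.

**Small $c_1$.** Taylor expansion gives $\log R=L(3c_1-2\alpha-\alpha')/12+O(c_1^4)$. Hence, uniformly,
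$$k=\sqrt{\alpha\alpha'}\,(3c_1-2\alpha-\alpha')/12+O(c_1^4).$$
The main term is largest at $\alpha=3c_1/8$, $\alpha'=3c_1/4$, where it equals $3c_1^2/(32\sqrt2)$. Its square is $9c_1^4/2048$.

**Large $c_1$.** Let $T=\alpha\alpha'R/L^2$. If $R\ge1$, then $|k^2-T|\le1/2$. If $R<1$, then $T\le1/4$. So $k_*^2=\sup T+O(1)$. The formula for $R$ gives
$$\frac T{1+e^{c_1}}=\frac{\alpha^2}{e^\alpha-1}\cdot\frac{1-e^{-\alpha'}}{L^2}\cdot\pi(L-c_1).$$
Let $\vartheta=\max_{\alpha>0}\alpha^2/(e^\alpha-1)=0.647\ldots$

If $L\le c_1-3\log c_1$, the product of the first two factors is at most 1 and the third is at most $c_1^{-3}$. Otherwise the right side is at most $\vartheta/(c_1-3\log c_1)^2$. Conversely, taking $\alpha$ at the maximizer defining $\vartheta$ and $L=c_1+\log c_1$ gives $(1+o(1))\vartheta/c_1^2$. $\blacksquare$
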